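# Marginal Distributions Compatible with Every Isotropic Covariance on a Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** A scale mixture of Gaussian random fields can carry any covariance. This paper shows that, on a fixed sphere $\mathbb S^d$, other marginal distributions can do so too. For $d\neq2$ and every $m$ there is a finite $D$ with the following property. Every $m$-variate linear image of a square integrable, spherically symmetric law on $\mathbb R^D$ is the exact marginal of an isotropic, time-stationary field with any prescribed continuous covariance matrix function of matching variance. In particular, one symmetric beta law is compatible with all isotropic space-time correlations. Conversely, a law compatible with all of them is a projection of a spherically symmetric law on $\mathbb R^{d+1}$. The sphere $\mathbb S^2$ is a true exception: there such a law has kurtosis at least 3, although it need not be a normal scale mixture.

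**Mathematics Subject Classification (2020)** 60G60 · 62M30 · 60E05 · 33C55

## 1 Introduction

Let $\{\mathbf Z(x;t),\ x\in\mathbb S^d,\ t\in\mathbb T\}$ be a centered $m$-variate random field with finite second moments. Here $\mathbb S^d$ is the unit sphere of $\mathbb R^{d+1}$, and $\mathbb T$ is $\mathbb Z$ or $\mathbb R$. Suppose that $\mathrm E\,\mathbf Z(x_1;t_1)\mathbf Z(x_2;t_2)'$ is a continuous function of $\vartheta=\arccos(x_1'x_2)$ and $t=t_1-t_2$. It then has the form

$$\mathbf C(\vartheta;t)=\sum_{n=0}^\infty \mathbf B_n(t)\,\bar P_n(\cos\vartheta);\tag{1}$$

see [2], [4], [11]. Each $\mathbf B_n$ is a continuous stationary covariance matr ix function on $\mathbb T$, and $\sum\mathbf B_n(0)$ converges. The polynomial $\bar P_n$ is the ultraspherical polynomial of index $(d-1)/2$, normalized by $\bar P_n(1)=1$. For $d=1$ this means $\bar P_n(\cos\vartheta)=\cos n\vartheta$.

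A *correlation function* is a scalar function (1) with $C(0;0)=1$. A field is *strictly invariant* if its finite-dimensional laws are unchanged by orthogonal maps of $x$ and by shifts of $t$.

Ma [11] realizes (1) by elliptically contoured fields, that is, Gaussian fields multiplied by an independent random scale. He also realizes it by a series of zonal waves with one random pole, whose marginal law changes with the covariance. Such waves were later used for simulation [1]. He suggests that the elliptically contoured fields may be the largest family that allows every correlation structure, and the remark is repeated in [12]. This paper examines that suggestion at the level of marginal laws.

A centered law $F$ on $\mathbb R$ with finite positive variance is called *universal* on $\mathbb S^d$ if every correlation function belongs to a field all of whose marginals equal $F$. Denote the set of these laws by $\mathcal U_d$. Let $\Omega_D$ be the set of laws, with finite positive variance, of one coordinate of a spherically symmetric vector in $\mathbb R^D$. The sets $\Omega_D$ decrease with $D$, and their intersection consists of the normal scale mixtures [14].

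A correlation of rank $D$ is compatible with every law in $\Omega_D$. Devroye and Letac [9] combined this observation with a decomposition into extreme points to treat finite correlation matrices. On $\mathbb S^d$ with $d\ge2$, the extreme correlation $\bar P_n$ has rank tending to infinity with $n$. That argument therefore yields only normal scale mixtures.

A bounded universal law requires, in every degree, a spherical harmonic whose supremum and $L^2$ norms are comparable. Ryll and Wojtaszczyk [13] found such harmonics on odd-dimensional spheres. Bourgain [5] obtained bounded bases of holomorphic polynomials on $\mathbb S^3$. He, Wang, Zhang and Zhu [10] recently obtained uniformly bounded harmonic bases in dimensions three and higher. Boundedness alone is thus not new. But the value distributions of those harmonics may vary with the degree, whereas universality asks for exactly the same law in all degrees.

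The main result provides that law. For every $d\ne2$ there is an integer $A=A(d)$ such that

$$\Omega_{2A}\subset\mathcal U_d\subset\Omega_{d+1}.\tag{2}$$

For $d=2$ there is no such integer. Section 2 states these results, including the vector case, and Section 3 describes the fields behind them. Section 4 contains some remarks, and Section 5 the proofs.

## 2 Marginal Structures

The right inclusion in (2) is elementary.

**Lemma 1** *For every $d\ge1$, $\mathcal U_d\subset\Omega_{d+1}$. Hence a law is universal on all spheres at once if and only if it is a normal scale mixture.*

On one fixed sphere, other than $\mathbb S^2$, spherical symmetry in a fixed finite dimension is sufficient.

**Theorem 1** *For every $d\ne2$ there is an integer $A=A(d)$, with $A(1)=1$, for which the following holds. Let $m\ge1$ and $D=m(m+1)A$. Let $\xi$ be a spherically symmetric vector in $\mathbb R^D$ with identity covariance matrix and characteristic function $\psi(\|a\|^2)$. Then every $m\times m$ function (1) is the covariance matrix function of a centered, strictly invariant field such that*

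$$\mathrm E\exp\{i\,a'\mathbf Z(x;t)\}=\psi\big(a'\mathbf C(0;0)a\big),\qquad a\in\mathbb R^m,\ x\in\mathbb S^d,\ t\in\mathbb T.$$

Both the covariance and the marginal law are matched exactly. No nugget effect is added, and no condition is placed on the spectrum.

**Example 1** Let $d\ne2$, and let $\xi$ be uniform on the sphere of radius $\sqrt D$. The resulting field satisfies $|a'\mathbf Z(x;t)|^2\le D\,a'\mathbf C(0;0)a$ almost surely, whatever its covariance. In the scalar case, the symmetric beta law with density proportional to $(1-y^2)^{\beta}$ on $(-1,1)$ lies in $\Omega_{2A}$ for $\beta\ge A-\frac32$. It is therefore universal.

**Theorem 2** *Every law in $\mathcal U_2$ has kurtosis at least 3, possibly infinite. Consequently, $\Omega_D\not\subset\mathcal U_2$ for every finite $D$.*

The second assertion follows from the first, because one coordinate of a uniform point on $\mathbb S^{D-1}$ has kurtosis $3D/(D+2)$.

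**Example 2** The uniform law on $[-1,1]$ is the marginal relevant to rank correlations. It belongs to $\Omega_3\subset\Omega_2$, so it is universal on the circle. Its kurtosis is $9/5$, which excludes it from $\mathcal U_2$ by Theorem 2. It is also excluded from $\Omega_4$, whose members have kurtosis at least 2. Thus it is universal only for $d=1$.

## 3 Series Representations

Let $\mathcal H_n$ be the space of complex spherical harmonics of degree $n$ on $\mathbb S^d$. Theorem 1 rests on the following elementary waves.

**Theorem 3** *For every $d\ne2$ there is an integer $A=A(d)$, with $A(1)=1$, such that every $\mathcal H_n$ contains a random element $f_n$ with these properties.*

(i) *Its law is invariant under orthogonal maps of $x$ and under multiplication by complex numbers of modulus one.*

(ii) *For every $x$, $f_n(x)$ has the law of the first coordinate of a uniform point on the unit sphere of $\mathbb C^A$.*

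Put $\ell=m(m+1)/2$. As shown in Section 5.1, it is enough to realize the covariance matrix functions

$$\sum_{j=1}^{\ell}\operatorname{Re}\big(e^{i\omega_jt}b_jb_j^*\big)\bar P_{n_j}(\cos\vartheta),\qquad b_j\in\mathbb C^m.\tag{3}$$

They are realized by the finite series

$$\mathbf Z(x;t)=\|\xi\|\operatorname{Re}\sum_{j=1}^{\ell}\sqrt{\lambda_j}\;b_j\,e^{i\omega_jt}f^{(j)}(x).\tag{4}$$

Here $f^{(j)}$ is a copy of $f_{n_j}$, the vector $(\lambda_1,\dots,\lambda_\ell)$ has the Dirichlet law with all parameters equal to $A$, and all these ingredients and $\xi$ are independent.

The first step toward Theorem 3 is an approximate addition formula whose length does not depend on the degree.

**Lemma 2** *Let $d\ge3$ and $M\ge1$. There are arbitrarily large integers $J_0$ such that every $\mathcal H_n$ contains $p_1,\dots,p_{J_0}$ with*

$$\exp(-J_0^{-M})\le\sum_{j=1}^{J_0}|p_j(x)|^2\le1,\qquad x\in\mathbb S^d.$$

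A random combination of these $p_j$ has nearly the required law. The error is then removed exactly, by mixing in harmonics with many peaks of almost equal height and solving a deconvolution problem with a positive solution.

On $\mathbb S^2$ another series is available. It is a Poisson sum, as in [6], but with complex poles, which make its marginal law explicit. Below, $\mathrm J_0$ is the Bessel function.

**Theorem 4** *Let $\Pi\neq0$ be a measure on $(0,\infty)$ with $\int r^2\,\Pi(dr)<\infty$. The law $F$ with characteristic function*

$$\exp\Big\{-\int\!\!\int_0^\infty\big(1-\mathrm J_0(are^{-v})\big)v^{-1/2}\,dv\,\Pi(dr)\Big\}$$

*is universal on $\mathbb S^2$. For each $n$ and $\omega$, a field with marginal $F$ and correlation $\bar P_n(\cos\vartheta)\cos\omega t$ is*

$$Z(x;t)=\sum_jR_j\operatorname{Re}\big\{e^{i(\omega t+\phi_j)}(x'U_j+i\,x'V_j)^n\big\}.\tag{5}$$

*The $R_j$ form a Poisson process whose intensity depends on $n$ and $\Pi$. They carry independent uniform phases $\phi_j$ and independent uniform orthonormal pairs $(U_j,V_j)$.*

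**Example 3** Take $\Pi=c\,\delta_1$. The cumulant of order $2j$ is $c\binom{2j}{j}4^{-j}\sqrt{\pi/(2j)}$. As $c\to0$, the moments therefore satisfy

$$\mu_2\mu_6/\mu_4^2\to\tfrac{10}{9}\sqrt{4/3}<\tfrac53 .$$

Every normal scale mixture has $\mu_2\mu_6/\mu_4^2\ge5/3$, by the Cauchy–Schwarz inequality. Together with Example 1, this shows that every sphere has a universal law that is not a normal scale mixture.

## 4 Concluding Remarks

For marginal laws, the suggestion in [11] is correct if all dimensions are required at once, by Lemma 1. It fails on each individual sphere. The results concern the law of $\mathbf Z(x;t)$ at one point; joint laws at distinct points are not prescribed.

The class $\mathcal U_d$ is not determined exactly for $d\ge2$. For $d\geq3$ the inclusions (2) locate it up to the value of $A(d)$, and no attempt is made to obtain a good value.

It is also not decided here whether $\mathcal U_2$ contains a law with bounded support. Such a law would have kurtosis at least 3, and it would give uniformly bounded, $L^2$-normalized harmonics of every degree on $\mathbb S^2$. In the proof of Theorem 3, the assumption $d\ge3$ enters only through the packing of great circles in Lemma 4.

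## 5 Proofs

The uniform probability measure on $\mathbb S^d$ is denoted by $\sigma$. If a centered spatial field $Z$ has covariance $\bar P_n$, there is a random real $f\in\mathcal H_n$ with $Z(x)=f(x)$ almost surely for each $x$. This follows from the addition formula, which identifies the span of the $Z(x)$ with the real harmonics of degree $n$.

### 5.1 Proofs of Lemma 1 and Theorem 1

For Lemma 1, take the correlation $\cos\vartheta$. Then $Z(x;0)=x'\xi$ for some random $\xi\in\mathbb R^{d+1}$. If all these variables have law $F$, the characteristic function of $\xi$ is radial, so $F\in\Omega_{d+1}$. The last assertion follows from [14] and the existence of Gaussian fields.

The next reduction follows the extreme point idea of [9].

**Lemma 3** *Let $F$ be a centered law on $\mathbb R^m$ with covariance matrix $\Sigma$. Suppose that every function (3) with $\sum_j\operatorname{Re}(b_jb_j^*)=\Sigma$ is the covariance of a strictly invariant field with marginal $F$. Then so is every function (1) with $\mathbf C(0;0)=\Sigma$.*

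*Proof.* The attainable covariances form a convex set, since laws can be mixed. This set is closed under pointwise limits. Indeed, finite-dimensional laws with fixed marginals are tight, so they all converge along a subnet to a consistent, strictly invariant family. Products of two coordinates are uniformly integrable, so the covariances converge as well.

Write $\mathbf B_n(t)=\operatorname{Re}\int e^{i\omega t}\,\mathbf F_n(d\omega)$, where $\mathbf F_n$ is a Hermitian nonnegative definite matrix measure. Partition the set of pairs $(n,\omega)$ into finitely many cells, and move the mass of each cell to one of its points. Split each mass into nonzero matrices of rank one. Refining the partitions exhibits (1) as a pointwise limit of sums like (3), of arbitrary finite length, with $\sum\operatorname{Re}(b_jb_j^*)=\Sigma$.

For one such sum, the weights $w_j\ge0$ with $\sum w_j\operatorname{Re}(b_jb_j^*)=\Sigma$ form a compact polytope defined by $\ell$ equations. Its vertices have at most $\ell$ nonzero coordinates, and $(1,\dots,1)$ is a convex combination of them. ∎

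We now deduce Theorem 1 from Theorem 3. By property (i) and the uniqueness of zonal harmonics,

$$\mathrm E f_n(x_1)f_n(x_2)=0,\qquad \mathrm E f_n(x_1)\overline{f_n(x_2)}=A^{-1}\bar P_n(x_1'x_2).$$

Moreover $\mathrm E\|\xi\|^2=2\ell A$ and $\mathrm E\lambda_j=1/\ell$. Hence (4) is centered, is strictly invariant, and has covariance (3).

Independent uniform unit vectors in $\mathbb C^A$, multiplied by the $\sqrt{\lambda_j}$, together form a uniform unit vector in $\mathbb C^{\ell A}=\mathbb R^D$. By property (ii), $\mathbf Z(x;t)$ therefore has the law of $L\xi$ for a real matrix $L$. Necessarily $LL'=\mathbf C(0;0)$, which gives the stated characteristic function. Lemma 3 completes the proof. ∎

### 5.2 Proof of Theorem 2

We show that real $f\in\mathcal H_n$ on $\mathbb S^2$ with $\int f^2d\sigma=1$ satisfy, uniformly in $f$,

$$\int f^4\,d\sigma\ge3-o(1),\qquad n\to\infty.\tag{6}$$

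This is sufficient. If $F\in\mathcal U_2$ has variance one, its fourth moment equals $\mathrm E\int f^4d\sigma$ for a random $f\in\mathcal H_n$ with $\mathrm E\int f^2d\sigma=1$. By (6) and Jensen's inequality, it is at least $3-o(1)$.

Let $S_1,S_2,S_3$ be the self-adjoint infinitesimal rotations on $\mathcal H_n$, divided by $\sqrt{n(n+1)}$. Then $\sum S_i^2=I$, and their commutators have norm $O(1/n)$. In the Clebsch–Gordan decomposition $\mathcal H_n\otimes\mathcal H_n=\bigoplus_{l=0}^{2n}V_l$, the operator $X=\sum S_i\otimes S_i$ acts on $V_l$ as

$$x_l=\frac{l(l+1)}{2n(n+1)}-1.$$

Let $q_l$ be the squared norm of the component of $f\otimes f$ in $V_l$. It vanishes for odd $l$, because $f\otimes f$ is symmetric.

Pointwise multiplication maps $V_l$ equivariantly into $\mathcal H_l$. By Schur's lemma it multiplies squared norms by a constant $w_l$. Computing its Hilbert–Schmidt norm gives $w_l=\frac12(2n+1)^2\int_{-1}^1\bar P_n^2\bar P_l$. With $a_j=\binom{2j}j4^{-j}$, the linearization formula for Legendre polynomials [3, Section 6.8] yields

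$$w_{2j}=\frac{(2n+1)^2}{2n+2j+1}\,\frac{a_j^2\,a_{n-j}}{a_{n+j}},\qquad \int f^4d\sigma=\sum_l w_lq_l .$$

Since $w_0q_0=1$, we have $q_0=1/(2n+1)$.

By Stirling's formula, if $n\to\infty$ and $x_{2j}\to x\in[-1,1]$, then $w_{2j}\to4/(\pi\sqrt{1-x^2})$. The limit is $+\infty$ at the endpoints. This function dominates each of its Taylor polynomials $g_K(x)=\frac4\pi\sum_{j\le K}a_jx^{2j}$. For fixed $K$ it follows that

$$\int f^4d\sigma\ge1+\langle g_K(X)\,f\otimes f,\ f\otimes f\rangle-o(1).\tag{7}$$

Take any sequence of such $f$ with $n\to\infty$. Along a subsequence, all the numbers $\langle S_{i_1}\cdots S_{i_k}f,f\rangle$ converge, and their limits are real and symmetric in the indices. They define a functional on real polynomials in $u\in\mathbb R^3$ that is nonnegative on squares and vanishes on multiples of $1-\|u\|^2$. In the associated Hilbert space, multiplication by the coordinates gives bounded, commuting, self-adjoint operators. By the spectral theorem, the functional is integration against a probability measure $\mu$ on $\mathbb S^2$. Thus

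$$\langle X^{2j}f\otimes f,\ f\otimes f\rangle\to\iint(u'v)^{2j}\,\mu(du)\mu(dv)\ \ge\ \frac12\int_{-1}^1x^{2j}dx .$$

The inequality is Sidelnikov's [15]. It holds because $x^{2j}$ has nonnegative Legendre coefficients and the Legendre kernels are positive definite. So the lower limit in (7) is at least $1+\frac12\int_{-1}^1g_K$, which tends to 3 as $K\to\infty$. This proves (6). ∎

### 5.3 Proof of Lemma 2

In Sections 5.3 and 5.4 we take $d\ge3$, $k=d-1$ and $\alpha=k/2$. Positive constants $c,C$ depend only on $d$, except that in the proof of Lemma 2 proper they may also depend on $M$. As in [13], we add highest weight harmonics that are far apart.

For $n\geq1$ and a two-dimensional subspace $P\subset\mathbb R^{d+1}$, put $v_P(x)=n\operatorname{dist}(x,P)^2$. The squared distance has the $\mathrm{Beta}(\alpha,1)$ law under $\sigma$, so

$$\sigma\{v_P\le v\}=(v/n)^\alpha,\qquad0\le v\le n.\tag{8}$$

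Choose orthonormal bases $u_1,u_2$ of $P$ and $e_1,\dots,e_k$ of $P^\perp$. The functions

$$g_{P,0}=(x'u_1+ix'u_2)^n,\qquad g_{P,l}=\sqrt n\,(x'e_l)(x'u_1+ix'u_2)^{n-1}\quad(1\le l\le k)$$

belong to $\mathcal H_n$. With $v=v_P(x)$,

$$|g_{P,0}|^2=(1-v/n)^n,\qquad\sum_{l=1}^k|g_{P,l}|^2=v(1-v/n)^{n-1}.\tag{9}$$

The sum of these two quantities is at most 1, and at most $Ce^{-v/4}$.

A finite family of planes is *$L$-separated* if the tubes $\{x\in\mathbb S^d:v_P(x)\le L^2\}$ are disjoint. If $L\geq1$ and $P(x)$ is a plane of the family nearest to $x$, then

$$\sum_{P\ne P(x)}e^{-v_P(x)/8}\le Ce^{-cL^2}.\tag{10}$$

Indeed, every other plane has $v_P(x)>L^2$. Also, at most $Cj^d$ planes have $v_P(x)\le j^2L^2$, because their tubes contain disjoint caps of radius $L/\sqrt n$ within distance $CjL/\sqrt n$ of $x$.

To construct separated families, put $h=n^{-1/4}$. For $z\in\mathbb C^k$ define $\zeta=\zeta(z)\in\mathbb C^k$ by

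$$\zeta_1=hz_1+h^2z_2,\qquad\zeta_j=ihz_{j-1}+h^2z_{j+1}\ \ (1<j<k),\qquad\zeta_k=ihz_{k-1}+ih^2z_k .$$

Write $x=(r\cos\phi,r\sin\phi,y)$ with $y\in\mathbb R^k$, and let $P(z)$ be the plane $y=r\operatorname{Re}(e^{-i\phi}\zeta)$. Then

$$\operatorname{dist}(x,P(z))^2=e'Ge,\qquad e=y-r\operatorname{Re}(e^{-i\phi}\zeta),\qquad G=\big(I+\operatorname{Re}(\zeta\zeta^*)\big)^{-1}.\tag{11}$$

We use these planes only for $\|hz\|\le1$. In that range $\|\zeta\|\le3$ and $G$ is uniformly positive definite. In particular, there is $r_0>0$ such that $\operatorname{dist}(x,P(z))\ge c$ whenever $x\in\mathbb S^d$ and $r\le r_0$.

Write $e^{-i\phi}z_j=a_j+ib_j$. The vector $\eta=h^{-2}\operatorname{Re}(e^{-i\phi}\zeta)$ has coordinates

$$\eta_1=\frac{a_1}h+a_2,\qquad\eta_j=-\frac{b_{j-1}}h+a_{j+1}\ \ (1<j<k),\qquad\eta_k=-\frac{b_{k-1}}h-b_k .$$

Let $w=h(a_2,\dots,a_k,b_k)$. The real linear map $T_\phi:z\mapsto(\eta,w)$ has determinant $\pm1$. Let $\Lambda=(\mathbb Z+i\mathbb Z)^k$.

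**Lemma 4** (i) *For every $\phi$ and every nonzero $z\in\Lambda$, $\|T_\phi z\|\ge1/3$.*

(ii) *There is $c_1>0$ with the following property. If $L\ge12$, the planes $P(z)$ with $\|hz\|\le1$ and $z$ in one coset of $L\Lambda$ are $c_1L$-separated.*

(iii) *For every $L\ge1$ there is a nonempty $L$-separated family of at least $cL^{-2k}n^\alpha$ planes.*

*Proof.* (i) Suppose that $z\in\Lambda$ and $\|T_\phi z\|<1/3$. The formulas for $\eta$ give $|a_1|<2/3$, and $|b_j|<2/3$ for $j<k$. Hence $|z_1|<1$, so $z_1=0$.

Suppose that $z_1=\dots=z_{j-1}=0$, where $2\le j\le k$. Then $a_j=\eta_{j-1}$. If $j=k$, also $b_k=-\eta_k$. In either case $|z_j|<1$, so $z_j=0$. Thus $z=0$.

(ii) Let $\Delta$ be the difference of two distinct parameters. Then $\|h\Delta\|\le2$, and so $Lh\le2$. By (i),

$$\|\eta(\Delta)\|\ge L/3-2\ge L/6\quad\text{for every }\phi.$$

Suppose that $x\in\mathbb S^d$ lies within $c_1Lh^2\le2c_1$ of both planes. For small $c_1$ this forces $r>r_0$. Then (11) gives $r_0h^2L/6\le Cc_1Lh^2$, which is false for small $c_1$.

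(iii) Apply (ii) to $L'\Lambda$, where $L'=\max(12,L/c_1)$. The ball $\|hz\|\le1$ contains the origin and at least $c(hL')^{-2k}$ points of this lattice. Finally, $h^{-2k}=n^\alpha$. ∎

We now prove Lemma 2. Fix an integer $M'>5dM$, and let $K$ be a large integer. If $n<K$, an orthonormal basis of $\mathcal H_n$ has at most $CK^{d}$ elements and a constant sum of squared moduli. So assume $n\ge K\ge2M'$.

Fix a nonzero smooth function $\chi:\mathbb C^k\to[0,1]$ supported in the unit ball, and put

$$\Phi_x(z)=\chi(hz)\,|g_{P(z),0}(x)|^2,\qquad\rho(x)=\int_{\mathbb C^k}\Phi_x(z)\,dz .$$

By (8) and (9), $c\le\int\rho\,d\sigma\le C$. We claim that

$$\|\rho\|_{C^{M'}}\le C,\qquad\Big|K^{-2k}\sum_{z\in\Lambda/K}\Phi_x(z)-\rho(x)\Big|\le CK^{-M'}.\tag{12}$$

For $r\le r_0$, the normalized sum, the integral and the derivatives of the integral are all $O(n^Ce^{-cn})$. This is enough, since $n\ge K$.

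For $r\ge r_0/2$, use the variables $(u,w)$, where $T_\phi z=(y/(rh^2)+u,\ w)$. The Jacobian is one, and $v_{P(z)}(x)=r^2u'Gu$. The real coordinates of $he^{-i\phi}z$ are the $w_j$ and expressions of the form

$$\pm(y_j/r+h^2u_j)\pm hw_j.$$

On the support of $\Phi_x$, therefore, $hz$ and $G$ have uniformly bounded derivatives in $(x,u,w)$. The derivatives of $v\mapsto(1-v/n)^n$ up to order $M'$ are at most $e^{-v/2}$ in modulus. Hence all derivatives of $\Phi_x$ in $(x,u,w)$ up to order $M'$ are bounded by $Ce^{-c\|u\|^2}\mathbf 1_{\{\|w\|\le1\}}$.

This proves the first part of (12). It also bounds the Fourier transform of $\Phi_x$ in $(u,w)$ by $C\|\cdot\|^{-M'}$.

The lattices $T_\phi\Lambda$ have covolume one and no nonzero vector shorter than $1/3$. By Mahler's criterion [7], such lattices form a compact set, so their duals have no nonzero vector shorter than $c$. Since $M'>2k$, Poisson summation gives the second part of (12).

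Split $\Lambda/K$ into its $K^{4k}$ cosets $\Gamma$ modulo $K\Lambda$, and define

$$p_\Gamma=\sum_{z\in\Gamma}\big(K^{-2k}\chi(hz)\big)^{1/2}g_{P(z),0}.$$

By Lemma 4(ii) and (10), the cross terms in $|p_\Gamma|^2$ total $O(e^{-cK^2})$. Therefore

$$\sum_\Gamma|p_\Gamma|^2=\rho+O(K^{-M'}).$$

Jackson's theorem on the sphere [8] gives a real polynomial $q$ of degree at most $K$ with $\|\rho-q\|_\infty\le CK^{-M'}\|\rho\|_{C^{M'}}$. The constant $\int q\,d\sigma$ is the average of all rotations of $q$. By Carathéodory's theorem, it is a convex combination of at most $CK^d$ of them.

The same combination of rotations of $\sum_\Gamma|p_\Gamma|^2$ equals $\int\rho\,d\sigma+O(K^{-M'})$. It is a sum of at most $CK^{4k+d}\le K^{5d}$ squared moduli of elements of $\mathcal H_n$. Divide it by its maximum and take $J_0=K^{5d}$, adding zero terms if necessary. Since $M'>5dM$, the lemma follows for all large $K$. ∎

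### 5.4 Proof of Theorem 3

For $d=1$, take $e^{i\phi}(x_1\pm ix_2)^n$ with an independent uniform phase and sign. For $n=0$, take a random constant with the required law. Assume from now on that $d\ge3$ and $n\ge1$.

**Step 1: parameters and reduction.** Put $\gamma=1/(4\alpha+8)$. Apply Lemma 2 with $M=2+12/\gamma$, and let $Q_0$ be the resulting sum of squares. Thus $e^{-\varepsilon}\le Q_0\le1$ with $\varepsilon=J_0^{-M}$. Set

$$J=J_0+d,\qquad B=21J,\qquad R=J+B+1,\qquad A=R+1,\qquad\tau_0=J^{12/\gamma}.$$

We take $J$ large in terms of $d$ only. The constants below depend on neither $J$ nor $n$.

Let $\mathcal Q$ be the set of functions $Q=\sum_{j=1}^J|p_j|^2$ with $p_j\in\mathcal H_n$ and $0<Q\le1$. Put $\mathcal M_Q(s)=\int Q^s\,d\sigma$. Let $\mathcal K$ be the cone of functions of $s\ge0$ obtained by integrating $\mathcal M_Q$ against a finite positive measure on the tuples $(p_j)$.

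Since $e^{-u}Q\in\mathcal Q$ for $u\ge0$, the cone $\mathcal K$ is closed under multiplication by Laplace transforms of finite positive measures on $[0,\infty)$.

It suffices to prove that

$$\prod_{j=J}^{A-1}\frac j{s+j}\in\mathcal K.\tag{13}$$

The mixing measure in (13) has mass one. Draw $(p_j)$ from it, and independently draw a Haar orthogonal matrix $O$ and a uniform unit vector $V\in\mathbb C^J$. Put $f_n(x)=\sum_jV_jp_j(Ox)$.

Property (i) is clear. By (13), $Q(Ox)$ has the $\mathrm{Beta}(J,A-J)$ law. The variable $|f_n(x)|^2$ is its product with an independent $\mathrm{Beta}(1,J-1)$ variable, so it has the $\mathrm{Beta}(1,A-1)$ law. Together with the uniform phase, this is property (ii).

**Step 2: peaks of almost equal height.** For $\tau\ge\tau_0$, choose a $\lceil\log\tau\rceil$-separated family from Lemma 4(iii), depending only on $n$ and $\lceil\log\tau\rceil$. Write its cardinality as $\theta_\tau n^\alpha$, so that $\theta_\tau\ge c(\log\tau)^{-2k}$. Put

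$$X=\Big|\sum_Pg_{P,0}\Big|^2,\qquad W=\sum_{l=1}^k\Big|\sum_Pg_{P,l}\Big|^2,\qquad v=\min_Pv_P,\qquad b=\tau^{-4}.$$

By (9) and (10),

$$|X-(1-v/n)^n|\le b,\qquad|W-v(1-v/n)^{n-1}|\le b.\tag{14}$$

For $y\in[\frac14,\frac12]$ define

$$Q_{\tau,y}=\frac{X+y(W+bQ_0)}{1+3b}.$$

This is a sum of $J$ squares, and $\tau^{-5}\le Q_{\tau,y}\le1$. Hence it belongs to $\mathcal Q$.

Let $\kappa$ be the probability density on $(\frac14,\frac12)$ proportional to $\exp\{-1/((y-\frac14)(\frac12-y))\}$. Cauchy's estimates give $\|\kappa^{(N)}\|_\infty\le(CN^2)^N$ for $N\geq1$. Put

$$H_\tau(s)=\frac1{c_0\theta_\tau}\int\kappa(y)\,\mathcal M_{Q_{\tau,y}}(s)\,dy,\qquad c_0=\Gamma(\alpha+1)\int\kappa(y)(1-y)^{-\alpha}dy .$$

Then $H_\tau$ is entire and belongs to $\mathcal K$. We claim that, for $\operatorname{Re}s\ge-J-1$ and with principal powers,

$$|H_\tau(s)|\le\tau^{5J+6},\tag{15}$$

$$|s^\alpha H_\tau(s)|\le C|s|^{1/4}\qquad\text{if }|s|\ge\tau^{1/2},\tag{16}$$

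$$|s^\alpha H_\tau(s)-1|\le C|s|^{-\gamma}\qquad\text{if }\tau^{1/2}\le|s|\le\tau^2.\tag{17}$$

Bound (15) follows from $|Q_{\tau,y}^s|\le\tau^{5J+5}$. For the other two, put $v_0=|s|^{\gamma-1}$ and split the sphere into $\{v\geq v_0\}$ and $\{v<v_0\}$.

*Away from the peaks.* If $v\ge v_0$, then (14) and $Q_0\geq\frac12$ give

$$X\le\frac{W+2b}{v_0}\le\frac{4(W+bQ_0)}{v_0}.$$

Thus $Q_{\tau,y}$ is affine in $y$, and $Q_{\tau,y}/\partial_yQ_{\tau,y}\le5/v_0$.

Let $N=\lceil2(10J+12+\alpha)/\gamma\rceil$. Since $|s|^{\gamma/2}\ge J^3$, we have $|s|\ge2N$ and $CN^2\le|s|^{\gamma/2}$. Integrate by parts $N$ times, using

$$Q^s=\frac{\partial_y^NQ^{s+N}}{(s+1)\cdots(s+N)\,(\partial_yQ)^N}.$$

Since $\tau\le|s|^2$, this gives

$$\Big|\int\kappa(y)Q_{\tau,y}^s\,dy\Big|\le\tau^{5J+5}\Big(\frac{CN^2}{v_0|s|}\Big)^N\le|s|^{10J+10-\gamma N/2}\le|s|^{-\alpha-2}.$$

The contribution of this region to $s^\alpha H_\tau(s)$ is therefore $O(|s|^{-1})$.

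*Near the peaks.* If $v<v_0$, then (14) gives

$$-\log Q_{\tau,y}=(1-y)v+O(v^2+b).$$

Because $(J+1)(v_0+b)\le1$ and $Q_{\tau,y}\le1$, it follows that $|Q_{\tau,y}^s|\le C$. By (8) and separation, the distribution of $v$ on $[0,v_0]$ is $\theta_\tau\alpha v^{\alpha-1}dv$. So this region contributes $O(|s|^{\alpha\gamma})$ to $s^\alpha H_\tau(s)$. Since $\alpha\gamma<1/4$, this proves (16).

If also $|s|\le\tau^2$, then $b\le v_0^2$, and

$$|Q_{\tau,y}^s-e^{-s(1-y)v}|\le C|s|v_0^2.$$

Replacing $Q_{\tau,y}^s$ by the exponential changes $s^\alpha H_\tau(s)$ by $O(|s|^{\alpha+1}v_0^{\alpha+2})=O(|s|^{-3/4})$. The remaining term is

$$\frac\alpha{c_0}\int_0^{sv_0}w^{\alpha-1}\Psi(w)\,dw,\qquad \Psi(w)=\int\kappa(y)e^{-(1-y)w}dy .$$

Integration by parts gives $|\Psi(w)|\le C|w|^{-\alpha-1}$ for $\operatorname{Re}w\ge-1$ and $|w|\ge1$. Deform the path to the segment $[0,|s|v_0]$ followed by a circular arc; the arc stays in $\operatorname{Re}w\geq-1$. The arc and the omitted part of the positive axis contribute $O((|s|v_0)^{-1})=O(|s|^{-\gamma})$. The integral over the whole positive axis is $c_0/\alpha$. This proves (17).

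**Step 3: small relative error on a half-plane.** Put $z=s+R$ and $a=B-\alpha$. On $\operatorname{Re}s\ge-J-1$ we have

$$\operatorname{Re}z\ge B,\qquad|s|\le3|z|,\qquad|z+\tau|\ge\max(|z|,\tau)\quad(\tau\geq0).$$

Define

$$\nu(s)=a\int_0^{\tau_0}\frac{z^{-\alpha}\mathcal M_{Q_0}(s)}{(z+\tau)^{a+1}}\,d\tau+a\int_{\tau_0}^\infty\frac{H_\tau(s)}{(z+\tau)^{a+1}}\,d\tau .$$

The negative powers of $z$ and $z+\tau$ are Laplace transforms of multiples of gamma densities. Together with (15), this shows that $\nu\in\mathcal K$ and that $\nu$ is holomorphic for $\operatorname{Re}s>-J-1$.

The kernel $\Theta(\tau)=az^a(z+\tau)^{-a-1}$ has integral one over $(0,\infty)$. Consequently

$$z^B\nu(s)-1=\int_0^{\tau_0}\Theta(\tau)\big(\mathcal M_{Q_0}(s)-1\big)d\tau+\int_{\tau_0}^\infty\Theta(\tau)\big(z^\alpha H_\tau(s)-1\big)d\tau .$$

In the first integral, $|\Theta|\le a/|z|$ and $|\mathcal M_{Q_0}(s)-1|\le2\varepsilon|s|$. Its modulus is at most $6a\tau_0\varepsilon\le C/J$.

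In the second integral there are three cases.

- If $|s|\le\tau^{1/2}$, then $|z|\le2\tau^{1/2}$ and $|\Theta|\le a\tau^{-1-a/4}$. By (15), the integrand is at most $Ca\tau^{-1-a/4+5J+6+\alpha}\le Ca\tau^{-2}$ in modulus.
- If $\tau^{1/2}\le|s|\le\tau^2$, then $|\Theta|\le a/\tau$ and $z^\alpha/s^\alpha=1+O(|s|^{-\gamma})$. By (17), the integrand is at most $Ca\tau^{-1-\gamma/2}$ in modulus.
- If $|s|\ge\tau^2$, then $|\Theta|\le3a/|s|$. By (16), the integrand is at most $Ca|s|^{-3/4}\le Ca\tau^{-3/2}$ in modulus.

The second integral is thus $O(a\tau_0^{-\gamma/2})=O(J^{-5})$. For large $J$ we conclude that

$$|(s+R)^B\nu(s)-1|\le\tfrac15,\qquad\operatorname{Re}s>-J-1.\tag{18}$$

**Step 4: removing the error.** The following lemma turns (18) into an identity.

**Lemma 5** *Let $\Phi$ be holomorphic on $\operatorname{Re}s>-1$ and real on the real axis, with $|\Phi-1|\le1/4$. Then $\Phi(s)/(s(s+1))$, for $\operatorname{Re}s>0$, is the Laplace transform of a bounded nonnegative function on $[0,\infty)$.*

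*Proof.* The inverse Laplace integral along any line $\operatorname{Re}s=s_0>0$ converges absolutely and is real. Letting $s_0\to\infty$ shows that it vanishes for $u<0$. For $\Phi\equiv1$ it equals $1-e^{-u}$ when $u\geq0$. We bound the contribution of $\Phi-1$.

For $0<u\le1$, take $s_0=1/u$. The contribution is at most

$$\frac e{8\pi}\int_{\mathbb R}\frac{dt}{u^{-2}+t^2}=\frac{eu}8<1-e^{-u}.$$

For $u\ge1$, move the line to $\operatorname{Re}s=-1/2$, collecting the residue at 0. The contribution is at most

$$\frac14+\frac{e^{-u/2}}{8\pi}\int_{\mathbb R}\frac{dt}{1/4+t^2}\le\frac12<1-e^{-u}.$$

This proves the lemma. ∎

By (18), the reciprocal of $(s+R)^B\nu(s)$ is within $1/4$ of 1. Apply Lemma 5 in the variable $s+J$. It shows that

$$\frac1{(s+J)(s+J+1)(s+R)^B\,\nu(s)}$$

is the Laplace transform of a finite positive measure. Multiplying by $\nu\in\mathcal K$ gives

$$\frac1{(s+J)(s+J+1)(s+R)^B}\in\mathcal K .$$

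For each of the $B$ integers $j=J+2,\dots,R$, the function

$$\frac{s+R}{s+j}=1+\frac{R-j}{s+j}$$

is also such a Laplace transform. Multiplying by all of them, and by a positive constant, gives (13). ∎

### 5.5 Proof of Theorem 4

Let $\alpha=1/2$ and $n\ge1$. For a uniform orthonormal pair $(U,V)$, write $|x'U+ix'V|^n=e^{-Y_n}$. The variable $|x'U+ix'V|^2$ has the $\mathrm{Beta}(1,\alpha)$ law. Hence

$$\mathrm Ee^{-sY_n}=\frac{\Gamma(1+\alpha)\Gamma(1+p)}{\Gamma(1+\alpha+p)},\qquad p=ns/2 .$$

Malmstén's integral for $\log\Gamma$ and Frullani's integral for $\log p$ give

$$\log\frac{\Gamma(1+\alpha+p)}{p^\alpha\,\Gamma(1+p)}=\int_0^\infty e^{-pu}\Big(\alpha-\frac{1-e^{-\alpha u}}{e^u-1}\Big)\frac{du}u .$$

The integrand is nonnegative, since $1-e^{-\alpha u}\le\alpha u\le\alpha(e^u-1)$. Therefore $\Gamma(\alpha)s^{-\alpha}/\mathrm Ee^{-sY_n}$ is completely monotone.

By Bernstein's theorem, there is a positive measure $\pi_n$ on $[0,\infty)$ whose convolution with the law of $Y_n$ is $v^{-1/2}dv$. For $n=0$, take $Y_0=0$ and $\pi_0(dv)=v^{-1/2}dv$.

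Let the intensity of the $R_j$ be the image of $\Pi\otimes\pi_n$ under $(r,v)\mapsto re^{-v}$. It has a finite second moment, so the centered series (5) converges in mean square. The field is strictly invariant. As in Section 5.1, its correlation is $\bar P_n(\cos\vartheta)\cos\omega t$.

At a fixed point $(x;t)$, the terms of (5) have independent uniform phases. Their amplitudes form a Poisson process whose intensity is the image of $\Pi(dr)\,v^{-1/2}dv$ under $(r,v)\mapsto re^{-v}$. The exponential formula for Poisson sums gives the stated characteristic function. Lemma 3 with $m=1$ now shows that $F$ is universal. ∎

## References

[1] Alegría, A., Emery, X., Lantuéjoul, C.: The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. arXiv:2003.13486 (2020)

[2] Alegría, A., Porcu, E., Furrer, R., Mateu, J.: Covariance functions for multivariate Gaussian fields evolving temporally over planet Earth. Stoch. Environ. Res. Risk Assess. 33, 1593–1608 (2019)

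[3] Andrews, G.E., Askey, R., Roy, R.: Special Functions. Cambridge University Press (1999)

[4] Berg, C., Porcu, E.: From Schoenberg coefficients to Schoenberg functions. Constr. Approx. 45, 217–241 (2017)

[5] Bourgain, J.: Applications of the spaces of homogeneous polynomials to some problems on the ball algebra. Proc. Amer. Math. Soc. 93, 277–283 (1985)

[6] Bourguin, S., Durastanti, C., Marinucci, D., Todino, A.P.: Spherical Poisson waves. arXiv:2203.04721 (2022)

[7] Cassels, J.W.S.: An Introduction to the Geometry of Numbers. Springer (1959)

[8] Dai, F., Xu, Y.: Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer (2013)

[9] Devroye, L., Letac, G.: Copulas with prescribed correlation matrix. In: Séminaire de Probabilités XLVII, Lecture Notes in Math. 2137, 585–601. Springer (2015)

[10] He, M., Wang, P., Zhang, F., Zhu, Z.: Uniformly bounded real spherical harmonic bases in dimensions three and higher. arXiv:2611.41316 (2026)

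[11] Ma, C.: Time varying isotropic vector random fields on spheres. arXiv preprint (April 2016)

[12] Ma, C., Malyarenko, A.: Time-varying isotropic vector random fields on compact two-point homogeneous spaces. arXiv:1811.05837 (2018)

[13] Ryll, J., Wojtaszczyk, P.: On homogeneous polynomials on a complex ball. Trans. Amer. Math. Soc. 276, 107–116 (1983)

[14] Schoenberg, I.J.: Metric spaces and completely monotone functions. Ann. of Math. 39, 811–841 (1938)

[15] Sidelnikov, V.M.: New bounds for densest packing of spheres in $n$-dimensional Euclidean space. Math. USSR Sbornik 24, 147–157 (1974)
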